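# For Any Prescribed Rate, a Single Distribution Defeats Every Translation Invariant Discrimination Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fix a density on $\mathbb R^d$, a number $0\le R^*<\frac12$, and a positive sequence $\phi_n\to0$ with $R^*+\phi_n<\frac12$. We construct one distribution of $(X,Y)$, with this density for $X$ and with Bayes risk $R^*$, under which every translation invariant discrimination rule has probability of error greater than $R^*+\phi_n$ at every sample size $n$. An arbitrary rule obeys the same bound for all large $n$ on every translate of this distribution, apart from a rule-dependent set of shifts of Hausdorff dimension zero. The bounds also hold for the conditional probability of error, with any prescribed confidence levels below one. In the slow convergence theorems of Devroye and of Devroye, Györfi, and Lugosi, the distribution is chosen after the rule.

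We also characterize the groups of transformations and the marginals for which the distribution can be chosen before the invariant rule, whatever the label noise. For affine groups and marginals with a density, this is possible exactly when the group is not discrete.

**Index Terms**—Bayes risk, discrimination rule, Hausdorff dimension, invariance, lower bounds, rate of convergence.

## I. Introduction

The known proofs that a discrimination rule may converge arbitrarily slowly look at the rule first and then choose a distribution to defeat it. Our purpose is to find out when the distribution can be chosen first.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent with a common distribution on $\mathbb R^d\times\{-1,1\}$. A *discrimination rule* consists of Borel maps $g_n$, $n\ge1$, with values in $\{-1,1\}$. Its conditional and expected probabilities of error are

$$L_n=P\big(g_n(X,X_1,Y_1,\ldots,X_n,Y_n)\ne Y\mid X_1,Y_1,\ldots,X_n,Y_n\big),\qquad R_n=EL_n .$$

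We describe a distribution by the law $\mu$ of $X$ and the factorization

$$E(Y\mid X=x)=s(x)w(x),\qquad s(x)\in\{-1,1\},\quad 0\le w(x)\le1,$$

where $s$ and $w$ are Borel. The *sign function* $s$ is a Bayes classifier, and $w$ specifies the amount of label noise at each point. The Bayes risk

$$R^*=\tfrac12\Big(1-\int w\,d\mu\Big)$$

does not involve $s$. Constant functions $w$ give every value of $R^*$ in $[0,\frac12]$.

Stone [14] found rules with $R_n\to R^*$ for all distributions. Extending work of Cover [6], Devroye [7] proved that for every rule, every $R^*$, and every positive $\phi_n\to0$, some distribution with Bayes risk $R^*$ has $R_n\ge\min(R^*+\phi_n,\frac12)$ infinitely often. Devroye, Györfi, and Lugosi [8, Theorem 7.2] obtained $R_n\ge\phi_n$ for all $n$ when $R^*=0$ and $\frac1{16}\ge\phi_1\ge\phi_2\ge\cdots$. Bousquet *et al.* [4] determined the concept classes within which noiseless distributions can force arbitrarily slow convergence along a subsequence, and Hanneke and Moran [9] treated the agnostic case. For lower bounds of order $1/n$, the marginal was made independent of the rule in [3]. In all of these results the joint distribution depends on the rule.

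Some dependence is unavoidable, since the rule $g_n=s$ ignores the data and is optimal. We show that the dependence can be reduced to a shift of the origin, and that almost any shift will do. For translation invariant rules it therefore disappears.

Our standing assumption for the lower bounds is the following.

**(A)** The marginal $\mu$ and the function $w$ are given, with $R^*<\frac12$. The sequence $\phi_n$ tends to $0$ and satisfies $0<\phi_n<\frac12-R^*$. The numbers $\delta_n\in(0,1]$ are arbitrary.

The conclusion we seek at sample size $n$ is

$$R_n>R^*+\phi_n\qquad\text{and}\qquad P(L_n\le R^*+\phi_n)\le\delta_n. \tag{1}$$

Let $G$ be a group of Borel bijections of $\mathbb R^d$. A map $T$ on $(\mathbb R^d)^m$ is *$G$-invariant* if $T(\gamma x_1,\ldots,\gamma x_m)=T(x_1,\ldots,x_m)$ for all $\gamma\in G$ and all $x_1,\ldots,x_m$. A rule is $G$-invariant if, for each $n$ and each fixed vector of labels, $g_n$ is a $G$-invariant function of $(x,x_1,\ldots,x_n)$. Nearest neighbor rules with ties broken by index, kernel rules, and rules based on coordinatewise ranks are all translation invariant.

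*Theorem 1:* Assume (A), let $\mu$ have a density, and let $0<\epsilon<1$. There is a sign function $s$ with the following property, where $D_t$ denotes the distribution of $(X+t,Y)$. For every discrimination rule:

(a) for all $t\in\mathbb R^d$ outside a set of Hausdorff dimension zero, (1) holds under $D_t$ for all sufficiently large $n$;

(b) for all $t\in[0,1]^d$ outside a set of Lebesgue measure at most $\epsilon$, (1) holds under $D_t$ for all $n\ge1$.

The exceptional sets may depend on the rule, but $s$ does not. In particular, under the single distribution $D_0$, every translation invariant rule satisfies (1) for all $n\ge1$.

To state the result for other groups, say that $G$ *hides* $\mu$ if

$$P\big(T(X_1,\ldots,X_m)=X_1\big)=0$$

for every $m\ge1$ and every $G$-invariant Borel map $T:(\mathbb R^d)^m\to\mathbb R^d$. This means that no invariant statistic has a positive chance of recovering a sample point exactly. Constant maps show that such a $\mu$ has no atoms.

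*Theorem 2:* Let $G$ be any group of Borel bijections of $\mathbb R^d$, and let $\mu$ be any probability measure on $\mathbb R^d$.

(a) If $G$ hides $\mu$ and (A) holds, there is a sign function $s$ for which every $G$-invariant rule satisfies (1) for all $n\ge1$.

(b) If $G$ does not hide $\mu$, there are a function $w$ with $R^*<\frac12$ and constants $C,c>0$ such that, for each $s$, some $G$-invariant rule has $R_n\le R^*+Ce^{-cn}$ for all $n$.

*Theorem 3:* Let $G$ be a group of invertible affine maps of $\mathbb R^d$, and let $\mu$ give mass zero to every hyperplane.

(a) If $G$ does not hide $\mu$, then for *every* distribution with marginal $\mu$ there are a $G$-invariant rule and constants $C,c>0$ such that $R_n\le R^*+Ce^{-cn}$ for all $n$.

(b) If $\mu$ has a density, then $G$ hides $\mu$ if and only if $G$ is not a discrete subgroup of the affine group.

Theorem 1 contains the statements quoted from [7] and [8]. (For the first, alter finitely many $\phi_n$; the case $R^*=\frac12$ is trivial.) It applies even to a rule that knows the whole distribution except for a location parameter. With summable $\delta_n$, part (a) and the Borel–Cantelli lemma give $L_n>R^*+\phi_n$ for all large $n$ almost surely. In part (b), this inequality holds for all $n$ simultaneously with probability at least $1-\sum_n\delta_n$.

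Both restrictions on $\phi_n$ in Theorem 1 are necessary. Stone's theorem forces $\phi_n\to0$, and we show at the end of Section II that $\phi_n=\frac12-R^*$ is impossible in part (b), even for one $n$. We also show there that the exceptional set in part (a) can be uncountable.

For affine groups and densities, Theorems 2 and 3 leave only two possibilities. Invariance under scalings, rational translations, or the powers of one irrational rotation of the plane lets a single distribution force any prescribed slow rate. Invariance under integer translations or permutations of the coordinates always permits exponential convergence. The exponentially fast rules in these theorems are designed for the given distribution. Their role is to show that it is not bad for all invariant rules at once.

The use of invariance in lower bounds has precedents. Ng [12] observed that an invariant rule which learns one problem must learn its whole orbit. Li, Zhang, and Arora [11] gave a single distribution on which all orthogonally invariant rules need $\Omega(d^2)$ observations to reach a fixed accuracy. Abbe and Boix-Adserà [1] used correlations along an orbit to limit noisy gradient descent. Those results concern growth with the dimension, whereas ours concern the whole sequence $R_n$ in any fixed dimension. Pestov [13] showed that a one-parameter family can have arbitrarily large sample complexity under a suitable atomic marginal; there the worst parameter may change with $n$.

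Our proofs borrow random signs on cells from [7], and the counting of the $2^n$ possible label vectors from Benedek and Itai [2]. Random distributions with nearly independent translates also occur in the location estimation bounds of Compton and Valiant [5].

## II. Proofs

Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$, and $I_B$ is the indicator of $B$. We use Hoeffding's inequality [10] in this form: if the $\xi_i$ are independent and $|\xi_i|\le c_i$, then

$$P\Big(\sum_i(\xi_i-E\xi_i)\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sum_i c_i^2}\Big),\qquad u>0 .$$

By *random signs at scale $\ell$* we mean the function equal to $Z_i$ on the cube $\ell(i+[0,1)^d)$, $i\in\mathbb Z^d$, where the $Z_i$ are independent and uniform on $\{-1,1\}$.

Both lower bounds start from the same construction. Assume (A), with $\mu$ nonatomic, and put

$$\psi_n=\min\Big(2\sup_{k\ge n}\phi_k,\ \tfrac12-R^*\Big),\qquad \tau_k=2^{-k}\min_{n\le k}\delta_n(\psi_n-\phi_n).$$

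The sequence $\psi_n$ is nonincreasing and tends to $0$. Also $\psi_n>\phi_n$, so $\tau_k>0$. The measure $d\nu=w\,d\mu$ is nonatomic, with total mass $1-2R^*\ge2\psi_1$. Hence there are disjoint Borel sets $C_1,C_2,\ldots$ with

$$\nu(C_k)=2(\psi_k-\psi_{k+1}).$$

Set $s=1$ outside their union. For a rule and for $n\le k$, define

$$V_{nk}=\sum_{y\in\{-1,1\}^n}\Big|\int_{C_k}g_n(x,X_1,y_1,\ldots,X_n,y_n)\,s(x)\,\nu(dx)\Big| .$$

A classifier $g$ has probability of error $R^*+\frac12\int(1-gs)\,d\nu$. The integrand is nonnegative, so restricting the integral to $\bigcup_{k\ge n}C_k$ gives

$$L_n\ge R^*+\psi_n-\tfrac12\sum_{k\ge n}V_{nk}. \tag{2}$$

It follows that (1) holds at $n$ whenever

$$EV_{nk}\le\tau_k\qquad\text{for all }k\ge n. \tag{3}$$

Indeed, under (3) the term subtracted in (2) has mean at most $\frac12\delta_n(\psi_n-\phi_n)$. Taking expectations gives the first half of (1), and Markov's inequality gives the second.

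Because we sum over all label vectors, $V_{nk}$ depends on $s$ only through its restriction to $C_k$. We may therefore choose $s$ on each $C_k$ separately.

For one given rule, the randomization of [7] now suffices. With random signs at scale $\ell$, each integral in $V_{nk}$ has mean square at most $P(\|X_1-X_2\|\le\ell)$, which tends to $0$ with $\ell$. Thus some choice of signs gives $\sum_{n\le k}EV_{nk}\le\tau_k$. This proves (1) for all $n$ with any nonatomic $\mu$ and no shift, but with an $s$ that depends on the rule. To remove that dependence, we select the signs by properties that make no reference to a rule.

*Lemma:* Let $a\in L^1(\mathbb R^d)$ and $\alpha>0$. There is an integer $M\ge2$ with the following property. For every $r>0$ there is a sign function $s$ such that

$$\frac1M\sum_{j=1}^M\Big|\int g(x)\,(sa)(x-t_j)\,dx\Big|\le\alpha \tag{4}$$

for every Borel $g$ with $|g|\le1$ and all $t_1,\ldots,t_M$ with $r\le\|t_i-t_j\|\le1$ for $i\ne j$.

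*Proof:* Choose a finite linear combination $b$ of indicators of half-open dyadic cubes with $\|a-b\|_1\le\alpha/2$. Take $A,K>0$ such that $|b|\le A$ and $b$ vanishes outside $[-K,K]^d$. Put

$$v=(2K+2)^d,\qquad \beta=\frac{\alpha^2}{8v},$$

and fix an integer $M\ge\max(2,vA^2/\beta)$. None of these choices involves $r$.

Given $r$, we first find $s$ such that the autocorrelation

$$\rho(u)=\int(sb)(x)\,(sb)(x+u)\,dx$$

satisfies

$$|\rho(u)|\le\beta\qquad\text{whenever }\|u\|\ge r. \tag{5}$$

Take random signs at a dyadic scale $\ell\le r$, so fine that $b$ has a constant value $b_i$ on the $i$th cube. At most $v\ell^{-d}$ of the $b_i$ are nonzero. For $q\in\mathbb Z^d\setminus\{0\}$,

$$\rho(\ell q)=\ell^d\sum_i b_ib_{i+q}Z_iZ_{i+q}.$$

The graph with edges $\{i,i+q\}$ has no cycles, so the products $Z_iZ_{i+q}$ are independent uniform signs. By Hoeffding's inequality,

$$P\big(|\rho(\ell q)|>\beta\big)\le2\exp\Big(-\frac{\beta^2}{2vA^4\ell^d}\Big).$$

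Since $\rho(u)=0$ for $\|u\|>2K$, only $O(\ell^{-d})$ values of $q$ matter. For small $\ell$ we can therefore fix the signs so that $|\rho(\ell q)|\le\beta$ for all $q\ne0$.

For general $u$, computing the volume common to two cubes gives

$$\rho(u)=\sum_{q\in\mathbb Z^d}\rho(\ell q)\prod_{j=1}^d\big(1-|u_j/\ell-q_j|\big)_+ .$$

The weights sum to one, and $q=0$ has weight zero when $\|u\|\ge\ell$. This proves (5).

Now let $t_1,\ldots,t_M$ be as in the statement. The functions $(sb)(\cdot-t_j)$ all vanish outside $t_1+[-K-1,K+1]^d$, a cube of volume $v$. For any signs $e_1,\ldots,e_M$, the Cauchy–Schwarz inequality, (5), and $\rho(0)\le vA^2$ give

$$\Big\|\frac1M\sum_j e_j(sb)(\cdot-t_j)\Big\|_1^2\le\frac v{M^2}\sum_{i,j}|\rho(t_i-t_j)|\le v\Big(\frac{vA^2}M+\beta\Big)\le\frac{\alpha^2}4 .$$

Take $e_j$ to be the sign of $\int g(x)(sb)(x-t_j)\,dx$. This gives (4) with $b$ in place of $a$ and $\alpha/2$ in place of $\alpha$. Replacing $b$ by $a$ costs at most $\alpha/2$. ∎

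*Proof of Theorem 1:* Let $f$ be the density of $\mu$. Fix $k$, and put $a=wfI_{C_k}$ and $\alpha=2^{-k-1}\tau_k$. We make the following choices in order.

1) Let $M_k$ be the integer supplied by the Lemma for $a$ and $\alpha$.

2) Cover $[-k,k]^d$ by finitely many cubes of side at most one, say $N_k$ of them, such that
$$\|f(\cdot-t)-f(\cdot-t')\|_1\le\alpha/k$$
whenever $t$ and $t'$ lie in the same cube. This is possible because translation is continuous in $L^1$.

3) Choose $0<r_k\le\frac12$ such that
$$kN_kM_k(2r_k)^{1/k}\le\epsilon2^{-k}. \tag{6}$$

4) On $C_k$, let $s$ be the sign function supplied by the Lemma for $r=r_k$.

Doing this for every $k$ defines $s$.

Now take any rule. Using it under $D_t$ is the same as using the rule $g_n(x+t,x_1+t,y_1,\ldots,x_n+t,y_n)$ under $D_0$. For the latter rule, $V_{nk}$ equals

$$V_{nk}(t)=\sum_y\Big|\int g_n(x,X_1+t,y_1,\ldots,X_n+t,y_n)\,(sa)(x-t)\,dx\Big| .$$

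Fix $n\le k$. Suppose that $t_1,\ldots,t_{M_k}$ lie in one cube of step 2) and are pairwise at distance at least $r_k$. The densities of $(X_i+t_j)_{i\le n}$ and $(X_i+t_1)_{i\le n}$ are at $L^1$ distance at most $n\alpha/k\le\alpha$. Each summand of $V_{nk}(t_j)$ is a $[0,1]$-valued function of the first of these vectors. Substituting the second vector therefore changes its mean by at most $\alpha$, and (4) yields

$$
\begin{aligned}
\frac1{M_k}\sum_j EV_{nk}(t_j)
&\le\sum_y\bigg(\alpha+E\,\frac1{M_k}\sum_j\Big|\int g_n(x,X_1+t_1,y_1,\ldots,X_n+t_1,y_n)\,(sa)(x-t_j)\,dx\Big|\bigg)\\
&\le2^{n+1}\alpha\le\tau_k .
\end{aligned}
$$

So the set of $t$ in this cube with $EV_{nk}(t)>\tau_k$ does not contain $M_k$ points that are pairwise at distance at least $r_k$. Taking a maximal family of such points, we see that the set is covered by at most $M_k$ cubes of side $2r_k$. Consequently

$$S_k=\{t\in[-k,k]^d:\ EV_{nk}(t)>\tau_k\text{ for some }n\le k\}$$

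is covered by at most $kN_kM_k$ cubes of side $2r_k$.

Let $\sigma>0$. For $k\ge1/\sigma$, (6) shows that the $\sigma$th powers of the sides of these cubes sum to at most $\epsilon2^{-k}$. Hence

$$S=\bigcap_{j\ge1}\bigcup_{k\ge j}S_k$$

has $\sigma$-dimensional Hausdorff measure zero. As $\sigma$ is arbitrary, $S$ has dimension zero. If $t\notin S$, there is an $n_0$ with $t\in[-k,k]^d\setminus S_k$ for all $k\ge n_0$. Then (3), and with it (1), holds under $D_t$ for every $n\ge n_0$. This proves (a).

By (6) again, all the covering cubes together have volume at most $\epsilon$. For $t\in[0,1]^d$ outside them we may take $n_0=1$, which proves (b). For a translation invariant rule, the law of $L_n$ under $D_t$ does not depend on $t$. Since $\epsilon<1$, the last assertion follows from (b). ∎

*Proof of Theorem 2:* (a) Fix $k$. Realize $X,X',X_1,\ldots,X_k$ as the coordinates of $(\mathbb R^d)^{k+2}$ with the measure $\mu^{k+2}$, and let $\mathcal F$ be the $\sigma$-field of $G$-invariant Borel sets. A map into $\mathbb R^d$ is $\mathcal F$-measurable exactly when it is Borel and $G$-invariant. Let $\kappa$ be a regular conditional distribution of $(X,X')$ given $\mathcal F$, and let $\kappa_1$ be its first marginal.

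We claim that $\kappa_1$ is almost surely nonatomic. Identify $\mathbb R^d$ with $\mathbb R$ by a Borel isomorphism, and let $T_q$ be the lower $q$-quantile of $\kappa_1$, for rational $q\in(0,1)$. Each $T_q$ is $\mathcal F$-measurable. Because $G$ hides $\mu$,

$$E\,\kappa_1(\{T_q\})=P(X=T_q)=0 .$$

Every atom of $\kappa_1$ equals some $T_q$, so the claim follows.

Given $\kappa$, draw $(U_1,U_2)$ and $(U_3,U_4)$ independently from it. The claim gives $P(U_1\in\{U_3,U_4\})=0$. Also $P(U_1=U_2)=0$, since $(U_1,U_2)$ has law $\mu\times\mu$. Thus there is an $\ell>0$ with

$$P\Big(\min_{j=2,3,4}\|U_1-U_j\|\le\ell\Big)\le(2^{-k}\tau_k)^4. \tag{7}$$

For a sign function $s$, write $h=swI_{C_k}$ and $H=E\big(h(X)h(X')\mid\mathcal F\big)$. Then

$$EH^2=E\,h(U_1)h(U_2)h(U_3)h(U_4).$$

Average this identity over random signs at scale $\ell$. The product on the right is at most one in absolute value, and its average is zero unless $U_1$ shares its cube with another $U_j$. By (7), we can fix $s$ on $C_k$ so that

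$$EH^2\le(2^{-k}\tau_k)^4. \tag{8}$$

Now take any $G$-invariant rule, any $n\le k$, and any $y\in\{-1,1\}^n$. Write $g(x)=g_n(x,X_1,y_1,\ldots,X_n,y_n)$. The product $g(X)g(X')$ is $\mathcal F$-measurable, so

$$E\Big(\int gh\,d\mu\Big)^2=E\big(g(X)g(X')h(X)h(X')\big)=E\big(g(X)g(X')H\big)\le(EH^2)^{1/2}.$$

By (8), $E|\int gh\,d\mu|\le2^{-k}\tau_k$. Summing over $y$ gives $EV_{nk}\le\tau_k$. Once $s$ has been fixed in this way on every $C_k$, (3) holds for all $n$ and all $G$-invariant rules.

(b) Let $T$ be invariant, with $P(T(X_1,\ldots,X_m)=X_1)>0$. Adding an unused argument if necessary, assume $m\ge2$. Put $T_x=T(x,X_2,\ldots,X_m)$. The Borel function $x\mapsto P(T_x=x)$ has positive $\mu$-integral. For each $x$, the probability $P(0<\|T_x-x\|\le r)$ tends to $0$ as $r\downarrow0$. Hence there are $p,r>0$ and a Borel set $B$ with $\mu(B)>0$ on which

$$P(T_x=x)\ge2p,\qquad P(0<\|T_x-x\|\le r)\le p .$$

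Intersecting $B$ with a suitable cube, we may assume that its diameter is at most $r$.

Take $w=I_B$, so that $R^*=\frac12(1-\mu(B))<\frac12$. For every sign function $s$ and every $x\in B$,

$$E\big(s(x)\,(sI_B)(T_x)\big)\ge2p-p=p .$$

From $X_1,\ldots,X_n$ form $N=\lfloor n/(m-1)\rfloor$ disjoint blocks $W_1,\ldots,W_N$ of $m-1$ points each. Classify $x$ by the sign of

$$\sum_{j=1}^N(sI_B)\big(T(x,W_j)\big),$$

with the value $1$ in case of a tie. This rule is $G$-invariant. For $x\in B$, Hoeffding's inequality bounds the probability that it differs from $s(x)$ by $e^{-Np^2/2}$. Since $w$ vanishes outside $B$, we obtain $R_n-R^*\le e^{-Np^2/2}$. ∎

*Proof of Theorem 3:* Because hyperplanes are $\mu$-null, any $d+1$ sample points are almost surely affinely independent.

(a) Let $T$ be invariant, with $P(T(X_1,\ldots,X_m)=X_1)=p_0>0$. Consider a block of $(d+1)m$ sample points, arranged in $d+1$ rows of length $m$. When the first points of the rows are affinely independent, let $\theta$ be the unique affine map that sends the first point of each row to the value of $T$ on that row. The map $\theta$ need not be invertible. It is the identity with probability $p=p_0^{d+1}>0$. Applying $\gamma\in G$ to the block changes $\theta$ into $\theta\gamma^{-1}$.

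Let $s$ be the sign function of the given distribution. From the data form $N=\lfloor n/((d+1)m)\rfloor$ disjoint blocks, with associated maps $\theta_1,\ldots,\theta_N$. Call $j$ a *candidate* if the value $\theta_j$ occurs at least $pN/2$ times in this list. Among the candidates, select the first $j$ that minimizes

$$\frac1n\sum_{i=1}^n I_{\{s(\theta_jX_i)\ne Y_i\}},$$

and classify $x$ as $s(\theta_jx)$. If some $\theta_j$ is undefined, or if there is no candidate, output $1$.

Applying $\gamma\in G$ to $x$ and to all the $X_i$ preserves affine independence, the equalities among the $\theta_j$, and the points $\theta_jx$ and $\theta_jX_i$. The rule is therefore $G$-invariant.

Choose a finite set $F$ of atoms of the law of $\theta$, containing the identity, such that the remaining atoms have total mass at most $p/4$. Choose $\Delta>0$ such that each classifier $s\circ\theta$ with $\theta\in F$ has probability of error either equal to $R^*$ or at least $R^*+\Delta$. By Hoeffding's inequality, outside an event of probability exponentially small in $n$, all of the following hold:

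1) the identity occurs at least $pN/2$ times among the $\theta_j$;

2) fewer than $pN/2$ of the $\theta_j$ are atoms outside $F$;

3) for each $\theta\in F$, the empirical and true errors of $s\circ\theta$ differ by at most $\Delta/3$.

Almost surely, a value that is not an atom occurs at most once. So when $pN/2>1$, statements 1) and 2) imply that all candidate maps lie in $F$ and that the identity is one of them. By 3), the selected classifier has error at most $R^*+2\Delta/3$, and hence exactly $R^*$. This proves (a) for large $n$. Enlarging $C$ covers the remaining $n$.

(b) Suppose first that $G$ is discrete. Choose an affinely independent $(d+1)$-tuple $z$ in the support of $\mu^{d+1}$. The affine map carrying a tuple $z'$ to a tuple $z''$ tends to the identity as $z',z''\to z$. Thus $z$ has an open neighborhood $O$ whose images $\gamma O$, $\gamma\in G$, are pairwise disjoint. Define $T(\gamma x)=x_1$ for $x\in O$ and $\gamma\in G$, and set $T=0$ elsewhere. This map is invariant. It is Borel, being continuous on the open set $\bigcup_\gamma\gamma O$ and constant outside it. It equals $x_1$ on $O$, and $\mu^{d+1}(O)>0$. So $G$ does not hide $\mu$.

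Suppose next that $G$ is not discrete, and that some invariant $T$ has $P(T(X_1,\ldots,X_m)=X_1)>0$. We use Steinhaus's overlap argument. Let $\lambda$ be Lebesgue measure on $(\mathbb R^d)^m$. Since $\mu$ has a density, the set $\{x:T(x)=x_1\}$ contains a compact set $Q$ with $\lambda(Q)>0$. Take an open set $O\supset Q$ with $\lambda(O)<\frac32\lambda(Q)$. There is a $\gamma\in G$, different from the identity but close enough to it that $\gamma Q\subset O$ and $\lambda(\gamma Q)>\frac12\lambda(Q)$. Then $\lambda(Q\cap\gamma Q)>0$.

On the other hand, every $x\in Q\cap\gamma Q$ satisfies

$$x_1=T(x)=T(\gamma^{-1}x)=\gamma^{-1}x_1 .$$

The fixed points of $\gamma$ lie in a hyperplane, so $\lambda(Q\cap\gamma Q)=0$. This contradiction shows that $G$ hides $\mu$. ∎

*Sharpness of Theorem 1:* Take any distribution with $R^*<\frac12$. The signed measure $d\zeta=sw\,d\mu$ is nonzero. The image $\zeta'$ of $\zeta\times\zeta$ under $(x,x')\mapsto x-x'$ has Fourier transform $|\hat\zeta|^2$, so it is nonzero too. Its Hahn decomposition gives a Borel function $J:\mathbb R^d\to\{-1,1\}$ with $\int J\,d\zeta'>0$. The translation invariant rule $g_n=Y_1J(X-X_1)$ then has

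$$R_n=\tfrac12\Big(1-\int J\,d\zeta'\Big)<\tfrac12$$

for every $n$ and under every $D_t$. Hence part (b) cannot hold if $\phi_n\ge\frac12-R^*$ for some $n$.

Finally, let $\mu$ have a density $f$, let $(t_n)$ be dense in $\mathbb R^d$, and consider the rule that classifies $x$ as $s(x-t_n)$. Its probability of error under $D_t$ is

$$\tfrac12\Big(1-\int s(x-t_n)\,(swf)(x-t)\,dx\Big).$$

This is continuous in $t$ and equals $R^*$ at $t=t_n$. The set $O_n$ on which it is less than $R^*+\phi_n$ is therefore an open neighborhood of $t_n$. By Baire's theorem, $\bigcap_j\bigcup_{n\ge j}O_n$ is a dense $G_\delta$ set, and (1) fails infinitely often at each of its points. Thus "of Hausdorff dimension zero" in part (a) cannot be replaced by "countable" or by "of first category."
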